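\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\snap}{\widetilde{\theta}}
\newcommand{\Rb}{\bar{R}}

\title{A Short Convergence Proof for\\ Stochastic Variance-Reduced Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/T+1/N+1/B)$ convergence
theorem of Papini et al.\ (2018) for Stochastic Variance-Reduced Policy
Gradient (SVRPG). Earlier proofs spend most of their effort on the distance
between the current parameter and the last snapshot. We show that this distance
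is not needed: the correction term of SVRPG has a uniformly bounded second
moment, so the theorem follows by summing a one-step inequality for biased
gradient ascent. The argument uses no Lyapunov function and no recursion. It
gives constants in closed form, and it holds for every epoch size, all batch
sizes, and every step size up to the inverse of the smoothness constant.
\end{abstract}

\section{Introduction}
Policy gradient methods for Reinforcement Learning (RL) improve a parametric
policy along gradients estimated from sampled trajectories. These estimates are
noisy and trajectories are expensive, which motivates the use of
variance-reduction schemes such as SVRG \citep{johnson}. The SVRPG algorithm of
\citet{papini} is such a scheme. Their main result (Theorem~4.4 in their paper)
bounds the expected squared gradient norm by $O(1/T+1/N+1/B)$, where $T$ is the
number of iterations, $N$ the batch size at the snapshots, and $B$ the
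mini-batch size.

We know of two analyses of SVRPG. The original one goes through seven ancillary
lemmas and a Lyapunov function whose coefficients solve a backward recursion.
The shorter one, by \citet{xu19}, also removes the $1/B$ term when $B$ is large
relative to the squared epoch size. It needs a lemma on the growth of the
variance of importance weights, and a second telescoping sum with time-varying
weights. In both, the noise of an update is bounded through the distance from
the snapshot. That distance depends on the noise of the earlier updates, and
most of the work goes into closing this loop.

Our proof never enters the loop. Under the original assumptions, a
single-trajectory gradient estimate has squared norm at most a constant
$\Gamma$, and the importance weight $\omega$ has mean $1$ and variance at most
$W$. So the correction $g-\omega\widetilde g$, built from the estimates $g$ at
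the current parameter and $\widetilde g$ at the snapshot, satisfies
\[
  \E\norm{g-\omega\widetilde g}^2\le\Gamma\,\E(1+\omega)^2\le\Gamma(W+4).
\]
With this bound, each iteration can be treated on its own, by the standard
inequality for gradient steps with a bias \citep[e.g.,][]{ajalloeian}.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:conv} states the
theorem. Section~\ref{sec:remarks} discusses the constants and an optional
refinement, and Section~\ref{sec:related} reviews related work. The whole proof
of the theorem is in Appendices~\ref{app:est} and~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}
This section recalls the gradient estimators and the algorithm. Norms are
Euclidean, and $\Var[Y]=\E\norm{Y-\E Y}^2$ for a random vector $Y$.

\subsection{Policy Gradient}
Consider a Markov Decision Process with horizon $H$, discount factor $\gamma$
and rewards in $[-R,R]$, and policies $\pi_\theta$ with
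$\theta\in\mathbb{R}^d$. A trajectory $\tau=(s_h,a_h,r_h)_{h=0}^{H-1}$ has
density
\[
  p_\theta(\tau)=q(\tau)\prod_{h=0}^{H-1}\pi_\theta(a_h|s_h),
\]
where $q$ collects the factors due to the environment and does not depend on
$\theta$. The performance is
$J(\theta)=\E_{\tau\sim p_\theta}[\sum_h\gamma^hr_h]$. We write
$J^*=\sup_\theta J(\theta)$, which is $J(\theta^*)$ if $\theta^*$ is a global
optimum. The REINFORCE \citep{williams} and G(PO)MDP \citep{baxter} estimators
are
\begin{equation}\label{eq:g}
  g(\tau|\theta)=\sum_{h=0}^{H-1}\gamma^hr_h\sum_{j=0}^{n(h)}\nabla\log\pi_\theta(a_j|s_j),
\end{equation}
with $n(h)=H-1$ and $n(h)=h$, respectively.

\subsection{Stochastic Variance-Reduced Policy Gradient}
Given a parameter $\theta$ and a snapshot $\snap$, the importance weight and the
correction term are
\[
  \omega(\tau|\theta,\snap)=\frac{p_{\snap}(\tau)}{p_\theta(\tau)},\qquad
  X(\tau|\theta,\snap)=g(\tau|\theta)-\omega(\tau|\theta,\snap)\,g(\tau|\snap).
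\]
SVRPG starts from $\theta_0$ and runs $S$ epochs of $m$ iterations. We number
the $T=mS$ iterations consecutively. Iteration $k=0,\dots,T-1$ has two steps.
\begin{enumerate}
\item If $m$ divides $k$, set $\snap_k=\theta_k$, and let $\mu_k$ be the average
of $g(\cdot|\snap_k)$ over $N$ new independent trajectories from $p_{\snap_k}$.
Otherwise keep $\snap_k=\snap_{k-1}$ and $\mu_k=\mu_{k-1}$.
\item Draw $B$ new independent trajectories $\tau_i\sim p_{\theta_k}$ and set
\[
  v_k=\mu_k+\frac1B\sum_{i=1}^BX(\tau_i|\theta_k,\snap_k),\qquad
  \theta_{k+1}=\theta_k+\alpha v_k.
\]
\end{enumerate}
The output $\theta_A$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.
\citet{papini} also allow baselines and, for G(PO)MDP, per-decision importance
weights. Appendix~\ref{app:proofs} covers both variants.

\section{Convergence Guarantees of SVRPG}\label{sec:conv}
We use the three assumptions of \citet{papini}, one for each difficulty that they
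identify. The constants $R,G,F,V,W$ are upper bounds, so we take them to be
positive.

\medskip\noindent\textit{1) Non-concavity.} The first assumption makes $J$ smooth
and $g$ bounded.
\begin{assumption}[Policy derivatives]\label{ass:score}
For all $s,a,\theta,i,j$, we have $|\partial_i\log\pi_\theta(a|s)|\le G$ and
$|\partial_i\partial_j\log\pi_\theta(a|s)|\le F$.
\end{assumption}

\noindent\textit{2) Inexact full gradient.} The second controls the error made
at a snapshot.
\begin{assumption}[Variance of the estimator]\label{ass:var}
For all $\theta$, we have $\Var_{\tau\sim p_\theta}[g(\tau|\theta)]\le V$.
\end{assumption}

\noindent\textit{3) Non-stationarity.} The third limits the change of
distribution. We need it only between an iterate and its own snapshot.
\begin{assumption}[Variance of the weights]\label{ass:iw}
For every pair $(\theta,\snap)=(\theta_k,\snap_k)$ produced by the algorithm,
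$\Var_{\tau\sim p_\theta}[\omega(\tau|\theta,\snap)]\le W$.
\end{assumption}

The result is expressed through the constants
\begin{equation}\label{eq:const}
  \Rb=\sum_{h=0}^{H-1}\gamma^hR,\qquad \kappa=\sqrt d\,HG,\qquad
  \Gamma=\Rb^2\kappa^2,\qquad L=\Rb\,(\kappa^2+dHF).
\end{equation}

\begin{theorem}[Convergence of SVRPG]\label{thm:main}
Let SVRPG use REINFORCE or G(PO)MDP, and let
Assumptions~\ref{ass:score}--\ref{ass:iw} hold. For every $0<\alpha\le1/L$ and
all positive integers $m,S,N,B$,
\begin{equation}\label{eq:main}
  \E\norm{\nabla J(\theta_A)}^2\le
  \frac{2\,(J^*-J(\theta_0))}{\alpha T}+\frac VN+\frac{\alpha L\Gamma(W+4)}{B}.
\end{equation}
\end{theorem}

This is the bound $(J^*-J(\theta_0))/(\psi T)+\zeta/N+\xi/B$ of \citet{papini},
with
\[
  \psi=\alpha/2,\qquad\zeta=V,\qquad\xi=\alpha L\Gamma(W+4).
\]
As in their statement, the problem data $H,R,\gamma,d$ are regarded as fixed.
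Three points are worth noting: I) the epoch size enters neither the constants nor
the condition on $\alpha$, and matters only through Assumption~\ref{ass:iw};
II) the $1/N$ term is a squared bias, since one snapshot error is shared by a
whole epoch; III) the $1/B$ term is a variance, which is why it carries a factor
$\alpha$.

\section{Remarks on the Bound}\label{sec:remarks}
Nothing in this section is needed for Theorem~\ref{thm:main}. Its claims are
proved in Appendix~\ref{app:remarks}.

\subsection{Removing the Mini-Batch Term}
The proof of Theorem~\ref{thm:main} uses no cancellation between the two parts of
the correction term. Thus the original theorem does not rely on variance
reduction at all. \citet{xu19} showed that this cancellation removes the $1/B$
term when epochs are short. A result of the same kind follows from our one-step
inequality, by keeping a nonnegative term that the main proof discards.

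\begin{proposition}\label{prop:short}
In the setting of Theorem~\ref{thm:main}, the last term of \eqref{eq:main} can be
dropped if
\begin{equation}\label{eq:cond}
  \alpha L\le\tfrac12\qquad\text{and}\qquad
  B\ge4(W+4)\max\{(\alpha L)^2m,\ (\alpha L)^3m^2\}.
\end{equation}
\end{proposition}

For example, take $\alpha=1/(2L)$ and $B=\lceil(W+4)m^2\rceil$, with $m$ of order
$\epsilon^{-1/3}$ and $N,T$ of order $\epsilon^{-1}$. Then
$\E\norm{\nabla J(\theta_A)}^2\le\epsilon$ after
$T(B+N/m)=O(\epsilon^{-5/3})$ trajectories, which is the rate of \citet{xu19}.

\subsection{Size of the Constants}\label{sec:size}
The original statement asserts only that $\psi,\zeta,\xi$ exist, but its proof
defines specific values in terms of $L$ and $\Gamma$. We compare the two results
with $L$ and $\Gamma$ as in \eqref{eq:const}. Every pair $(\alpha,m)$ allowed by
the original proof is allowed by Theorem~\ref{thm:main}, and our first two terms
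are no larger than the original ones. If $W\ge1$, our third term is at most five
times the original one. If $W<1$, the pair $(\alpha/9,m)$ satisfies
\eqref{eq:cond}, so the third term disappears at the price of a factor nine in
the step size.

\section{Related Work}\label{sec:related}
The proof of \citet{papini} adapts the Lyapunov analysis of non-convex SVRG by
\citet{reddi}. The closest later work is \citet{xu19}, which follows
\citet{lili}. The idea behind Proposition~\ref{prop:short}, that the variance of
the weights is at most quadratic in the distance from the snapshot, is due to
\citet{xu19}. The regularity facts of Appendix~\ref{app:est} are standard and are
used in both analyses of SVRPG. We prove them again for completeness.

Our one-step inequality is also known. It is the descent lemma for biased
stochastic gradients in the form given by \citet[Lemma~2]{ajalloeian}, which
extends the unbiased analysis of \citet{ghadimi}. The same identity is used in
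the analysis of PAGE \citep{page}. For convex problems, \citet{harikandeh} and
\citet{cutkosky} already treat an inexact snapshot gradient as an error or a bias
in the update. What we add is the observation that Lemma~\ref{lem:X} reduces the
SVRPG theorem to this inequality. We are not aware of an earlier proof of the
theorem along these lines.

Better sample complexities are known for recursive estimators
\citep{xu20,gargiani}, and defensive importance sampling makes
Assumption~\ref{ass:iw} unnecessary \citep{paczolay,cesani}. These results concern
other algorithms, and their proofs track the estimation error from one iteration
to the next.

\section{Conclusion}
The convergence theorem of SVRPG follows from a second-moment bound, the
smoothness inequality and one telescoping sum. The distance from the snapshot has
to be studied only if one wants more than the theorem states, namely a gain from
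variance reduction.

\appendix

\section{Policy Gradient Estimators}\label{app:est}
We first verify the standard consequences of Assumption~\ref{ass:score}.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass:score}:
(a) $\norm{g(\tau|\theta)}^2\le\Gamma$;
(b) $\E_{\tau\sim p_\theta}[g(\tau|\theta)]=\nabla J(\theta)$;
(c) $J(\theta+x)\ge J(\theta)+\langle\nabla J(\theta),x\rangle-\frac L2\norm{x}^2$
for all $\theta,x$.
\end{lemma}

\begin{proof}
Each inner sum in \eqref{eq:g} has norm at most $\kappa$, which gives (a).

Write $p_\theta=qe^{\ell}$ with $\ell=\sum_h\log\pi_\theta(a_h|s_h)$. Then
\[
  \partial_ip_\theta=p_\theta\,\partial_i\ell,\qquad
  \partial_i\partial_jp_\theta
  =p_\theta\,(\partial_i\ell\,\partial_j\ell+\partial_i\partial_j\ell).
\]
These are bounded multiples of $p_\theta$, and $p_{\theta'}\le e^\kappa p_\theta$
when $\norm{\theta'-\theta}\le1$, because $\norm{\nabla\ell}\le\kappa$. By
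dominated convergence, $J$ can be differentiated twice under the integral sign.

The first derivative gives (b) for REINFORCE. G(PO)MDP omits the terms with $j>h$.
They have mean zero: given the trajectory up to $s_j$, the reward $r_h$ is fixed
and $\nabla\log\pi_\theta(a_j|s_j)$ has mean
$\nabla\int\pi_\theta(a|s_j)\,\mathrm{d}a=0$.

The second derivative shows that each entry of the Hessian of $J$ is at most
$\Rb(H^2G^2+HF)=L/d$ in absolute value. So $\nabla J$ is $L$-Lipschitz, and
integrating it from $\theta$ to $\theta+x$ gives (c).
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection*{Definitions}
Let $\E_k$ be the expectation conditional on everything drawn before the
mini-batch of iteration $k$. Under $\E_k$, the vectors $\theta_k$, $\snap_k$ and
$\mu_k$ are fixed. The snapshot error, and the conditional mean and variance of
the update direction, are
\[
  e_k=\mu_k-\nabla J(\snap_k),\qquad u_k=\E_k[v_k],\qquad
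  \sigma_k^2=\E_k\norm{v_k-u_k}^2 .
\]

\subsection*{Ancillary Lemma}
\begin{lemma}\label{lem:X}
Under Assumptions~\ref{ass:score}--\ref{ass:iw}, for every $k$,
\[
  \E\norm{e_k}^2\le\frac VN,\qquad u_k=\nabla J(\theta_k)+e_k,\qquad
  \sigma_k^2\le\frac{\Gamma(W+4)}{B}.
\]
\end{lemma}

\begin{proof}
Given $\snap_k$, the error $e_k$ is an average of $N$ independent vectors, each
centred by Lemma~\ref{lem:reg}(b) and of variance at most $V$. This is the first
claim.

Write $X$ and $\omega$ for the correction and the weight of one trajectory of the
$k$-th mini-batch. Since $p_{\theta_k}\omega=p_{\snap_k}$, we have
$\E_k\omega=1$ and, by Lemma~\ref{lem:reg}(b),
$\E_kX=\nabla J(\theta_k)-\nabla J(\snap_k)$. Adding $\mu_k$ gives the second
claim.

Finally, $\norm X\le\sqrt\Gamma\,(1+\omega)$ by Lemma~\ref{lem:reg}(a), and the
$B$ trajectories are conditionally independent. Hence
\begin{equation}\label{eq:key}
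  B\sigma_k^2\le\E_k\norm X^2\le\Gamma\,\E_k(1+\omega)^2
  =\Gamma\big(4+\E_k(\omega-1)^2\big)\le\Gamma(W+4),
\end{equation}
where the last step is Assumption~\ref{ass:iw}.
\end{proof}

\subsection*{Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
All expectations below are finite, since $J$, $\nabla J$, $e_k$ and $\sigma_k^2$
are bounded. We have
\begin{align}
  \frac2\alpha\big(\E_kJ(\theta_{k+1})-J(\theta_k)\big)
  &\ge2\langle\nabla J(\theta_k),u_k\rangle-\alpha L\big(\norm{u_k}^2+\sigma_k^2\big)
  \label{eq:smooth}\\
  &=\norm{\nabla J(\theta_k)}^2-\norm{e_k}^2+(1-\alpha L)\norm{u_k}^2-\alpha L\sigma_k^2,
  \label{eq:step}
\end{align}
where \eqref{eq:smooth} is Lemma~\ref{lem:reg}(c) with $x=\alpha v_k$, and
\eqref{eq:step} comes from expanding
$\norm{e_k}^2=\norm{u_k-\nabla J(\theta_k)}^2$. Discard
$(1-\alpha L)\norm{u_k}^2\ge0$, take expectations and apply Lemma~\ref{lem:X}:
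\[
  \E\norm{\nabla J(\theta_k)}^2\le
  \frac2\alpha\,\E\big[J(\theta_{k+1})-J(\theta_k)\big]
  +\frac VN+\frac{\alpha L\Gamma(W+4)}B.
\]
Now average over $k=0,\dots,T-1$. The left side becomes
$\E\norm{\nabla J(\theta_A)}^2$, and the increments of $J$ sum to
$\E J(\theta_T)-J(\theta_0)\le J^*-J(\theta_0)$.
\end{proof}

\subsection*{Variants of the Estimator}
\paragraph{Per-decision weights.}
Let $g_h$ be the $h$-th summand of \eqref{eq:g}. Then
$\norm{g_h}\le\lambda_h\sqrt\Gamma$, where the numbers $\lambda_h=\gamma^hR/\Rb$
sum to one. Off-policy G(PO)MDP may multiply $g_h(\tau|\snap)$ by
$\omega_h=\prod_{j\le h}\pi_{\snap}(a_j|s_j)/\pi_\theta(a_j|s_j)$ in place of
$\omega$. Here $g_h$ depends only on steps $0,\dots,h$, and $\omega_h$ is the
conditional expectation of $\omega$ given those steps. So $\E_kX$ is unchanged,
and two uses of Jensen's inequality give
\[
  \E_k\norm X^2\le\Gamma\sum_h\lambda_h\,\E_k(1+\omega_h)^2\le\Gamma\,\E_k(1+\omega)^2 .
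\]
Thus Lemma~\ref{lem:X} and the theorem hold with the same constants.

\paragraph{Baselines.}
Suppose that a baseline $b(s_h,a_h)$ is subtracted from $\gamma^hr_h$ in
\eqref{eq:g}. As in \citet{papini}, it must be bounded and leave $g$ unbiased.
All the proofs then apply with $\gamma^hR+\sup|b|$ in place of $\gamma^hR$ in the
definitions of $\Rb$ and $\lambda_h$.

\section{Proofs of the Remarks}\label{app:remarks}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $\delta_k=\norm{\theta_k-\snap_k}$. We claim that
\begin{equation}\label{eq:local}
  B\sigma_k^2\le\E_k\norm X^2\le(W+4)L^2\delta_k^2 .
\end{equation}
If $\kappa\delta_k\ge1$, this follows from \eqref{eq:key}, because
$\sqrt\Gamma\le\Rb\kappa^2\delta_k\le L\delta_k$. If $\kappa\delta_k<1$, then
$|\log\omega|\le\kappa\delta_k$ gives $|\omega-1|\le2\kappa\delta_k$, and the
same holds for each $\omega_h$. By Assumption~\ref{ass:score}, $g(\tau|\cdot)$ is
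Lipschitz with constant $\Rb dHF$. Hence
$\norm X\le\Rb dHF\delta_k+2\kappa\delta_k\sqrt\Gamma\le2L\delta_k$, and
\eqref{eq:local} holds again.

Fix an epoch, and let $U=\sum_k\E\norm{u_k}^2$ and $Q=\sum_k\E\sigma_k^2$, with
both sums over its $m$ iterations. After $t$ steps of the epoch,
\[
  \theta_k-\snap_k=\alpha\sum_{j=k-t}^{k-1}u_j+\alpha\sum_{j=k-t}^{k-1}(v_j-u_j).
\]
Cauchy--Schwarz for the first sum and orthogonality of martingale differences for
the second give $\E\delta_k^2\le2\alpha^2(tU+Q)$. Summing \eqref{eq:local} over
$t=0,\dots,m-1$ and using \eqref{eq:cond},
\[
  Q\le\frac{(W+4)(\alpha L)^2}{B}\,\big(m^2U+2mQ\big)\le\frac U{4\alpha L}+\frac Q2 .
\]
Therefore $\alpha LQ\le U/2\le(1-\alpha L)U$. So the last two terms of
\eqref{eq:step} have a nonnegative expected sum over each epoch, and both can be
discarded in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of the claims in Section~\ref{sec:size}]
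The proof of \citet{papini} chooses $\beta_t>0$, sets $c_m=0$ and
\[
  c_t=c_{t+1}\Big(1+\alpha\beta_t+\alpha+\frac{\alpha^2L^2}B\Big)+\frac{\alpha^2L^3}{2B},
  \qquad
  \Psi_t=\alpha\Big(\frac12-\frac{c_{t+1}}{\beta_t}-\frac{\alpha L}2-\alpha c_{t+1}\Big),
\]
and requires $\Psi_t>0$ for $0\le t<m$. Its constants are $\psi_0=\min_t\Psi_t$,
$\zeta_0=V\max_td_t/\psi_0$ and $\xi_0=W\max_tf_t/\psi_0$, for certain
$d_t\ge\alpha/2$ and $f_t\ge\alpha^2L\Gamma/2$. It follows that $\alpha L<1$,
$\psi_0<\alpha/2$, $\zeta_0>V$ and $\xi_0>\alpha L\Gamma W$. This proves every
claim except the one for $W<1$.

For that claim, put $y_t=2\alpha c_t$ and $\eta=(\alpha L)^3/B<1$. From
$\Psi_t>0$ we get $y_{t+1}<\min\{1,\alpha\beta_t\}$, so
$y_t\ge y_{t+1}(1+y_{t+1})+\eta$. Hence $y_{m-j}\ge j\eta$, and
$1/y_t\le1/y_{t+1}-1/2$ for $t\le m-2$. For $1\le j<m$ this gives
\[
  0<\frac1{y_1}\le\frac1{j\eta}-\frac{m-1-j}2 .
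\]
Taking $j=\lfloor m/2\rfloor$ yields $m^2\eta<16$ for $m\ge4$, and this bound is
trivial for $m\le3$. So $(\alpha L)^3m^2<16B$, and therefore
$(\alpha L)^2m<4\sqrt B\le4B$. When $W<1$ we have $4(W+4)<20$, and these two
bounds imply \eqref{eq:cond} for the step size $\alpha/9$.
\end{proof}

\end{document}
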